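# The Range of PermuteFormer: How Far Permutations Can Rank Relative Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

PermuteFormer encodes a relative position as a power of a permutation. With head size $m$ and many heads, the code repeats only after $e^{(1+o(1))m}$ positions. However, distinct codes do not guarantee that attention can prefer nearer tokens to farther ones. We ask over how many positions a bidirectional PermuteFormer layer can weight tokens monotonically. With unlimited heads, we prove that the answer is $(\kappa+o(1))m^2$ for a constant $\kappa$ with $3/\pi^2<\kappa<0.32$. Counting parameters suggests the value $3/\pi^2=0.3039\ldots$, and we use the zeros of the zeta function to show that this value is wrong. We also determine the cost in precision. For $m\log m\ll N\ll m^2$, the best margin over $N$ positions is $\exp(-(\pi+o(1))N/m)$. At head size 64, the period can be about $10^{27}$, while the largest range is between 1260 and 1318.

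## 1 Introduction

Performer (Choromanski et al., 2020) computes attention in linear time from nonnegative query and key features. PermuteFormer (Chen, 2021) gives it relative positions by applying the $i$-th power of a fixed permutation to the features of the $i$-th token. Chen measures the reach of this encoding by the least common multiple of the orders of the heads' permutations. For head size 64, this can be about $10^{27}$.

That number says when two offsets first receive the same code. A model also needs to use the order of the offsets, for example to weight a nearby word above a distant copy of the same word. We call the longest window on which one layer can do this its **range**.

The range turns out to be an arithmetic quantity. With unlimited heads, it is the length of the shortest interval of integers that carries a probability distribution uniform modulo each of $2,3,\dots,m$. To our knowledge, its asymptotics have not been studied in either form.

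**Contributions**

- We prove that the largest range is asymptotic to $\kappa m^2$, where $\kappa<0.32$.
- We prove that $\kappa>3/\pi^2$. Thus the range exceeds the dimension of the space spanned by all scores by a constant factor.
- We find the sharp exponential trade-off between range and margin. Each further bit of precision buys about $0.22m$ positions.

## 2 Related Work

**Relative Position Encoding.** Su et al. (2021) encode positions by rotations, and Qin et al. (2023) place rotations and permutations in one unitary family. Wu et al. (2026) consider the window on which a single rotary frequency orders distances, which is half its period. We consider all combinations of the frequencies available to permutations. Chen (2021) bases the analysis of long sequences on the order of a random permutation (Goh and Schmutz, 1991).

**Periodic Sequences.** Fine and Wilf (1965) determine how long two distinct periodic sequences can agree. The closest work to ours is Mignosi et al. (2001), who treat inequalities and more than two periods. Our Proposition 1 and the deterministic part of Proposition 2 are elementary facts of this kind, and we claim no novelty for them. They place the range between $(3/\pi^2-o(1))m^2$ and $(3/8+o(1))m^2$. We improve both constants and prove that a limit exists.

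**Polynomials with Nonnegative Coefficients.** Steinberger (2012) studies the least degree of a nonnegative multiple of one cyclotomic polynomial. We need a multiple of all of them up to order $m$, and our explicit upper bound multiplies his candidate polynomials. De Angelis (2003) and Bergweiler and Eremenko (2015) derive positivity of coefficients from the inequality $|P(z)|\le P(|z|)$, under additional hypotheses, using high powers and saddle points. We borrow that idea, but must prescribe the zeros exactly. Our oscillation argument is Landau's, applied to a function resembling that of Riesz (1916).

**Filters.** Our upper bound on the margin uses the Chebyshev window of Dolph (1946). Its exponential form is analogous to the cost of superoscillation (Ferreira and Kempf, 2006). We show that the discrete frequencies of permutations attain the same exponent.

## 3 Methods

We first define the range and give its dual description. We then treat few heads, unlimited heads and limited precision. Proofs are in the appendices.

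### 3.1 PermuteFormer and Its Range

Let head $h$ use a permutation $\sigma_h$ of $m\ge2$ coordinates, with matrix $\mathbf P_{\sigma_h}$. In the bidirectional model, a query feature $\mathbf u$ at position $i$ and a key feature $\mathbf v$ at position $j$ have similarity
$$(\mathbf P_{\sigma_h}^i\mathbf u)^\top(\mathbf P_{\sigma_h}^j\mathbf v)=\mathbf u^\top\mathbf P_{\sigma_h}^{j-i}\mathbf v.$$

Fix an input sequence, a query position and a linear readout of the attention layer. Among positions carrying one given input vector, the position at offset $t$ contributes
$$f(t)=\sum_{h=1}^H w_h\,\mathbf u_h^\top\mathbf P_{\sigma_h}^t\mathbf v_h,\qquad \mathbf u_h,\mathbf v_h\in\mathbb R_{\ge0}^m,\quad w_h\in\mathbb R. \tag{1}$$
The weight $w_h$ absorbs the value, the readout and the attention denominator, none of which depends on $t$. We call any function of the form (1) a **score**.

The **range** of $(\sigma_1,\dots,\sigma_H)$ is the largest $N$ such that some score is strictly decreasing on $N$ consecutive integers. Let $R(m)$ be the largest range over all numbers of heads and all permutations.

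Call a polynomial *nonnegative* if it is nonzero and has no negative coefficient.

**Proposition 1.** *Let $\Lambda$ be the set of eigenvalues other than $1$ of the matrices $\mathbf P_{\sigma_h}$. The range is one more than the least degree of a nonnegative polynomial vanishing on $\Lambda$.*

If $\sum a_tz^t$ is such a polynomial, then $\sum a_tf(s+t)$ is independent of $s$. So the obstruction also applies to coarse comparisons. No score can rank every offset in one block of $R(m)$ consecutive offsets above every offset in another such block.

### 3.2 Few Heads

**Proposition 2.** *If the permutations together have cycles of lengths $c_1,\dots,c_k$, then*
$$1+|\Lambda|\le\text{range}\le1+\sum_i(c_i-1)\le1+H(m-1).$$
*For independent uniform permutations, the expected range is at least $Hm-\frac12H^2(1+\log m)^3$.*

One head therefore has range at most $m$, with equality exactly for an $m$-cycle. Splitting that cycle to increase the order reduces the range. Chen's random choice is asymptotically optimal when $H=o(m/\log^3m)$.

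### 3.3 Unlimited Heads

Let $\Phi_d$ be the $d$-th cyclotomic polynomial, and put
$$F_m(z)=\prod_{d=2}^m\Phi_d(z),\qquad D_m=\deg F_m=\sum_{d=2}^m\varphi(d)\sim\frac3{\pi^2}m^2.$$
By Proposition 1, $R(m)-1$ is the least degree of a nonnegative multiple of $F_m$. Normalizing its coefficients gives the distribution described in Section 1. The range $R(m)$ is attained by $\lceil m/2\rceil$ heads, with one cycle of each length in $(m/2,m]$.

The scores span a space of dimension $D_m+1$, and interpolation gives $R(m)\ge D_m+1$. Our main result shows that interpolation is not asymptotically optimal.

**Theorem 1.** *The limit $\kappa=\lim_{m\to\infty}R(m)/m^2$ exists, and*
$$\frac3{\pi^2}<\kappa<0.32.$$

This limitation comes from permutations, rather than from Chen's requirements that an encoding be relative, bounded and positive. For example, the nonnegative vectors $\big(1+\cos(\theta i+2\pi k/3)\big)_{k=0,1,2}$ have inner products $3+\frac32\cos\theta(j-i)$. These decrease on an arbitrarily long window when $\theta$ is small.

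### 3.4 Cost in Precision

Call a score *normalized* if it has a representation (1) with $\sum_h|w_h|\,\|\mathbf u_h\|_2\|\mathbf v_h\|_2\le1$. Define the best **margin** by
$$\gamma(m,N)=\sup_f\ \min_{0\le t\le N-2}\big(f(t)-f(t+1)\big),$$
where $f$ runs over normalized scores with any number of heads and any permutations.

**Theorem 2.** *For all $m\ge3$ and $N\ge2$,*
$$\gamma(m,N)\le4e^{-\pi(N-2)/m}.$$
*If $N/(m\log m)\to\infty$ and $N/m^2\to0$, then*
$$\gamma(m,N)=e^{-(\pi+o(1))N/m}.$$

## 4 Numerical Example

Table 1 evaluates the bounds at the head size discussed by Chen (2021). The entries are calculated from our results, and no models were trained.

| Quantity | Value for $m=64$ |
|---|---|
| Largest period of the code | about $10^{27}$ |
| Largest range, one head | $64$ |
| Largest range, 12 heads | at most $757$ |
| Largest range, unlimited heads | between $1260$ and $1318$ |
| Longest window with margin $2^{-24}$ | at most $369$ |
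| Longest window with margin $2^{-8}$ | at most $143$ |

*Table 1: Period and range. The fourth row uses $D_{64}=1259$ and Lemma B.1.*

## 5 Conclusions

A bidirectional PermuteFormer layer can give distinct codes to exponentially many offsets, but it can rank only quadratically many. At a fixed margin, it can rank only linearly many.

These results concern one attention layer with a linear readout. They do not restrict nonlinear decoding in later layers, or the unidirectional model, whose decay factor is itself monotone. We have not found a closed form for $\kappa$, and we give no numerical lower bound on $\kappa-3/\pi^2$.

## References

- W. Bergweiler and A. Eremenko. 2015. Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.* 40.
- P. Chen. 2021. PermuteFormer: Efficient relative position encoding for long sequences. arXiv:2109.02377.
- K. Choromanski et al. 2020. Rethinking attention with Performers. arXiv:2009.14794.
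- V. De Angelis. 2003. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Int. J. Math. Math. Sci.*
- C. L. Dolph. 1946. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34.
- P. Ferreira and A. Kempf. 2006. Superoscillations: Faster than the Nyquist rate. *IEEE Trans. Signal Process.* 54.
- N. J. Fine and H. S. Wilf. 1965. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16.
- W. Goh and E. Schmutz. 1991. The expected order of a random permutation. *Bull. London Math. Soc.* 23.
- F. Mignosi, J. Shallit and M.-w. Wang. 2001. Variations on a theorem of Fine & Wilf. *MFCS*.
- H. L. Montgomery and R. C. Vaughan. 2007. *Multiplicative Number Theory I*. Cambridge University Press.
- Z. Qin et al. 2023. Linearized relative positional encoding. arXiv:2307.09270.
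- M. Riesz. 1916. Sur l'hypothèse de Riemann. *Acta Math.* 40.
- J. P. Steinberger. 2012. The lowest-degree polynomial with nonnegative coefficients divisible by the $n$-th cyclotomic polynomial. *Electron. J. Combin.* 19(4), P1.
- J. Su et al. 2021. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864.
- X. Wu, S. Liu and A. Jadbabaie. 2026. How data shapes RoPE frequency usage: From positional scale matching to length generalization. arXiv:2607.07678.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $W$ be the space of real sequences $g(t)=\sum_{\lambda\in\Lambda}c_\lambda\lambda^t$. Every score is a constant plus an element of $W$.

Conversely, each element of $W$ is a sum of real periodic sequences, one for each cycle. Add constants to make these sequences nonnegative. Let $\mathbf u_h$ indicate one coordinate in each cycle, and let $\mathbf v_h$ list the corresponding sequence along that cycle. This realizes the element as a score, up to a constant.

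The space $W$ is shift-invariant, and the map $f(t)\mapsto f(t)-f(t+1)$ is a bijection of $W$. So the range is at least $N$ exactly when some $g\in W$ is positive on $\{0,\dots,N-2\}$.

By Gordan's alternative, a subspace of $\mathbb R^{N-1}$ contains no strictly positive vector exactly when it is orthogonal to a nonzero nonnegative vector. Here such a vector is the coefficient vector of a nonnegative polynomial of degree at most $N-2$ vanishing on $\Lambda$. ∎

*Proof of Proposition 2.* A nonzero polynomial vanishing on $\Lambda$ has degree at least $|\Lambda|$. The nonnegative polynomial $\prod_i(1+z+\dots+z^{c_i-1})$ vanishes on $\Lambda$. This proves the first statement.

Inclusion–exclusion gives
$$1+|\Lambda|\ge Hm-\sum_{i<j}\gcd(c_i,c_j).$$
For random permutations, the expected number of ordered pairs of distinct cycles with lengths $(a,b)$ is at most $H^2/(ab)$. Finally,
$$\sum_{a,b\le m}\frac{\gcd(a,b)}{ab}=\sum_{d\le m}\varphi(d)\Big(\sum_{a\le m,\ d\mid a}\frac1a\Big)^2\le(1+\log m)^3.\qquad∎$$

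## B Proof of Theorem 1

Throughout, $w=x+iy$ with $x,y$ real.

**Lemma B.1.** *We have $\limsup R(m)/m^2<0.32$ and $R(64)\le1318$.*

*Proof.* For $d\ge2$, let $p$ be its least prime factor and let $p'$ be the next prime after $p$. The polynomial
$$B_d(z)=\frac{z^d-1}{z^{d/p}-1}$$
is nonnegative and has degree $d(1-1/p)$.

If $d\le m$, some $d^*=d(p')^j$ with $j\ge0$ lies in $(m/p',m]$. It also has least prime factor $p$. Since $d\mid d^*$ and $d\nmid d^*/p$, we have $\Phi_d\mid B_{d^*}$. Hence the product of the $B_d$ with $m/p'<d\le m$ is a nonnegative multiple of $F_m$.

The integers with least prime factor $p$ contribute
$$\Big(\frac{1-(p')^{-2}}{2p}\prod_{\text{primes }q\le p}(1-1/q)+o(1)\Big)m^2$$
to its degree. For $p=2,3,5,7,11,13$, these constants are at most
$$0.11112,\quad0.05334,\quad0.02613,\quad0.01620,\quad0.00939,\quad0.00736.$$
The remaining integers have density $192/1001$, so they contribute at most $(0.09591+o(1))m^2$. The seven bounds sum to $0.31945$.

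For $m=64$, the contributions of $p=2,3,5,7$ and $p\ge11$ are $473,234,92,48$ and $470$. The total degree is $1317$. ∎

Let $M(v)=\sum_{k\le v}\mu(k)$ be the Mertens function. We use the classical estimate $M(v)=O(ve^{-c\sqrt{\log v}})$ for some $c>0$ (Montgomery and Vaughan, 2007, Chapter 6). It gives a constant $C_0$ such that
$$|M(1/u)|\le\omega(u):=\frac{C_0}{u(3+\log(1/u))^3},\qquad0<u\le1.$$
The function $\omega$ is decreasing and at least $1$, and $\omega(u)(1+|\log u|)$ is integrable. For $x>0$, put $\ell(x)=-\log(1-e^{-x})$ and
$$U(w)=\int_0^1M(1/u)\log(1-e^{-wu})\,du,\qquad A(x)=2\int_0^1\omega(u)\ell(xu)\,du.$$
Since $\ell(x)\le\log(1+1/x)$, the function $A$ is finite. It decreases to $0$ as $x\to\infty$.

**Lemma B.2.** *For $x>0$,*
$$\Big|\frac1m\log F_m(e^{-w/m})\Big|\le A(x),\qquad\lim_{m\to\infty}\frac1m\log F_m(e^{-w/m})=U(w).$$
*Here $\log F_m$ is the branch on the unit disc that vanishes at $0$.*

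*Proof.* Möbius inversion gives $(1-z)F_m(z)=\prod_{k\le m}(1-z^k)^{M(m/k)}$. The expression in the lemma is therefore
$$\frac1m\sum_{k\le m}M(m/k)\log(1-e^{-wk/m})-\frac1m\log(1-e^{-w/m}).$$
The first term is a right-endpoint Riemann sum for $U(w)$. Its integrand is continuous almost everywhere and is dominated by the decreasing integrable function $\omega(u)\ell(xu)$. So this term has modulus at most $A(x)/2$ and tends to $U(w)$. The second term has modulus at most $\ell(x/m)/m$, which is at most $A(x)/2$ and tends to $0$. ∎

**Lemma B.3.** *There is $x_0>0$ with $U(x_0)<0$.*

*Proof.* For $\operatorname{Re}s<0$, partial summation gives
$$\int_0^1M(1/u)u^{-s}\,du=\frac1{(1-s)\zeta(1-s)}. \tag{2}$$
The right side is $-s+O(s^2)$ near $0$. Letting $s\uparrow0$ in (2) and in its derivative, by dominated convergence, yields
$$\int_0^1M(1/u)\,du=0,\qquad\int_0^1M(1/u)\log u\,du=1.$$
With $b(x)=\log\big((1-e^{-x})/x\big)$, it follows that
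$$U(x)-1=\int_0^1M(1/u)\,b(xu)\,du=O(x).$$

The Mellin transform of $\log(1-e^{-x})$ is $-\Gamma(s)\zeta(1+s)$ for $\operatorname{Re}s>0$. Splitting the integral at $1$ and continuing analytically shows that the same function is the Mellin transform of $b$ for $-1<\operatorname{Re}s<0$. In this strip, Fubini's theorem and (2) give
$$\int_1^\infty U(x)x^{s-1}dx=-\frac{\Gamma(s)\zeta(1+s)}{(1-s)\zeta(1-s)}-\frac1s-\int_0^1(U(x)-1)x^{s-1}dx. \tag{3}$$
The right side is meromorphic for $\operatorname{Re}s>-1$. It is analytic at every real point of $(-1,1)$, because the poles at $0$ cancel and $\zeta$ has no positive real zero.

Suppose $U\ge0$. Landau's theorem states that, for an integral of this form with a nonnegative integrand, a finite abscissa of convergence is a singular point (Montgomery and Vaughan, 2007, Lemma 15.1). The left side of (3) is then analytic throughout $\operatorname{Re}s<1$.

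Let $\rho$ be a zero of $\zeta$ with $0<\operatorname{Re}\rho<1$. Since $\Gamma(1-\rho)\zeta(2-\rho)\ne0$, the right side of (3) has a pole at $s=1-\rho$. This is a contradiction. ∎

**Lemma B.4.** *We have $\liminf(R(m)-D_m)/m^2>0$.*

*Proof.* Take $x_0$ from Lemma B.3, and choose $x_1>x_0$ with $A(x_1)\le|U(x_0)|/2$. Put $r_j=e^{-x_j/m}$, and write $\|Q\|_r=\max_{|z|=r}|Q(z)|$.

Let $P=F_mQ$ be nonnegative. Then $\|P\|_r=P(r)$ is nondecreasing in $r$, so Lemma B.2 gives
$$e^{-mA(x_1)}\|Q\|_{r_1}\le P(r_1)\le P(r_0)\le F_m(r_0)\|Q\|_{r_0}.$$
The maximum principle for the reversal of $Q$ gives $\|Q\|_{r_0}\le(r_0/r_1)^{\deg Q}\|Q\|_{r_1}$. Since $\log F_m(r_0)=m(U(x_0)+o(1))$, we obtain
$$\deg Q\ge\Big(\frac{|U(x_0)|}{2(x_1-x_0)}-o(1)\Big)m^2.\qquad∎$$

It remains to show that the limit exists. Put
$$\delta_m=\frac{D_m}{2m^2}\le\frac14,\qquad E_m(w)=e^{m\delta_mw}F_m(e^{-w/m}),\qquad C=A(1)+1.$$
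Since $F_m$ is palindromic, $E_m$ is an even entire function. It has no zeros in the simply connected domain
$$\Omega=\mathbb C\setminus\{iy:|y|\ge2\pi\}.$$
Let $V_m=\frac1m\log E_m$ on $\Omega$, with the branch that is real on $\mathbb R$.

**Lemma B.5.** *The functions $V_m$ converge locally uniformly on $\Omega$. Moreover,*
$$\big|\operatorname{Re}V_m(w)-\delta_m|x|\big|\le A(1)\quad\text{for }|x|\ge1, \tag{4}$$
$$\tfrac1m\log|E_m(w)|\le\delta_m|x|+C\quad\text{for all }w. \tag{5}$$

*Proof.* Lemma B.2 and evenness give (4). Since $|E_m|$ is periodic in $y$, the maximum principle on the strip $|x|\le1$ gives (5).

The real parts of the $V_m$ are thus locally bounded above, so the family is normal. It converges on $x>0$ by Lemma B.2. The identity theorem shows that all subsequential limits agree on $\Omega$. ∎

**Lemma B.6.** *For every $0<\epsilon<1/4$ and all sufficiently large $m$,*
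$$\limsup_{n\to\infty}\frac{R(n)}{n^2}\le\frac{R(m)}{m^2}+4\epsilon.$$

*Proof.* We turn an optimal polynomial for $m$ into a weight sequence for a much larger head size $n$. The sequence will be positive on a window of the required length and negligible outside it.

*Step 1: constants.* Choose $0<\beta\le1/2$ so that
$$\frac{v^2}{4\beta}\ge9C+2v+2\quad\text{for all }v\ge\epsilon. \tag{6}$$
Put $X=1/\beta$ and $\xi=\beta/4$. Choose $Y>1$ with $\beta Y^2/2\ge2X+2C+1$. The set
$$\mathcal K=\{|x|\le X,\ |y|\le Y\}\setminus\{|x|<\xi,\ |y|>1\}$$
is a compact subset of $\Omega$. By Lemma B.5, for all sufficiently large $m$ and all $n\ge m$, the function $\eta=V_n-V_m$ satisfies
$$|\eta|,|\eta'|,|\eta''|\le\beta/8\ \text{ on }\mathcal K,\qquad|\delta_n-\delta_m|\le\min\Big(\epsilon,\frac1{2X}\Big). \tag{7}$$
Fix such an $m$. Since $R$ is nondecreasing, it suffices to let $n\to\infty$ through multiples of $m$.

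*Step 2: the optimal polynomial.* Let $P$ be a nonnegative multiple of $F_m$ of degree $R(m)-1=2\tau m^2$. By Proposition 2, applied to one cycle of each length, $\delta_m\le\tau\le1/4$. After adding its reversal and rescaling, we may assume that $P$ is palindromic and $P(1)=1$. Define even entire functions
$$\tilde P(w)=e^{m\tau w}P(e^{-w/m}),\qquad\tilde Q=\tilde P/E_m.$$
The function $p=\frac1m\log\tilde P$ is analytic near $\mathbb R$. Nonnegativity of the coefficients shows that it is convex on $\mathbb R$, with
$$0\le p(x)\le\tau|x|,\qquad|p'(x)|\le\tau,\qquad|\tilde P(x+iy)|\le e^{mp(x)}. \tag{8}$$
By (4), (8) and the maximum principle on $|x|\le1$,
$$\tfrac1m\log|\tilde Q(w)|\le(\tau-\delta_m)|x|+C. \tag{9}$$

For $|x|\ge1$, evenness and the maximum principle also give $\max_y|\tilde Q(x+iy)|\ge\tilde Q(1)\ge e^{-Cm}$. Combining this with (4) and (8) yields
$$p(x)\ge\delta_m|x|-2C. \tag{10}$$
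For $|x|<1$, (10) follows from $p\ge0$.

*Step 3: the weights.* Define
$$G(w)=E_n(w)\,\tilde Q(w)^{n/m}e^{n\beta w^2},\qquad a(t)=\frac1{2\pi}\int_{\mathbb R}G(x+iy)e^{-t(x+iy)/n}\,dy.$$
By (5), (7) and (9), the entire function $G$ satisfies
$$\tfrac1n\log|G(w)|\le(\tau+\epsilon)|x|+2C+\beta(x^2-y^2). \tag{11}$$
So $a(t)$ is independent of $x$. It is a real Schwartz function.

Let $W_n$ be the space $W$ of Appendix A when $\Lambda$ is the set of roots of $F_n$. For each such root $e^{i\theta}$, Poisson summation gives
$$\sum_{t\in\mathbb Z}a(t)e^{i\theta t}=n\sum_{k\in\mathbb Z}G\big(in(\theta+2\pi k)\big)=0.$$
Hence
$$\sum_{t\in\mathbb Z}a(t)g(t)=0\quad\text{for all }g\in W_n. \tag{12}$$

*Step 4: decay away from the real axis.* Put $h(w)=p(w)+\eta(w)+\beta w^2$, so that $G=e^{nh}$ near $\mathbb R$. On $\Omega$, (8) gives
$$\tfrac1n\log|G(w)|-h(x)\le\operatorname{Re}\eta(w)-\eta(x)-\beta y^2.$$
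We bound the left side for $|x|\le X$.

*Case 1: $|y|\le1$.* It is at most $-\beta y^2/2$ by Taylor's theorem and (7), since $\eta'(x)$ is real.

*Case 2: $1\le|y|\le Y$ and $|x|\ge\xi$.* It is at most $\beta/4-\beta y^2\le-\beta y^2/2$ by (7).

*Case 3: $|y|\ge Y$.* It is at most $-\beta y^2/2$ by (11), the choice of $Y$ and the bound $h(x)\ge-1$.

*Case 4: $|x|<\xi$ and $1<|y|<Y$.* The previous cases cover the boundaries of these two rectangles. The maximum principle for $G$ gives
$$\tfrac1n\log|G(w)|\le\max_{[-\xi,\xi]}h-\beta/2.$$
The function $h$ is even and $|h'|\le1$ on $[-\xi,\xi]$. So the right side is at most $h(x)-\beta/4$.

Together, with $c=\beta/(4Y^2)$,
$$|G(x+iy)|\le G(x)e^{-cny^2}\qquad(|x|\le X,\ y\in\mathbb R). \tag{13}$$

*Step 5: positivity.* Write $t=sn^2$, and consider the integer intervals
$$J=\{|t|\le\delta_nn^2\}\subseteq I=\{|t|\le(\tau+2\epsilon)n^2\}.$$
On $[-X,X]$ we have $h''\ge\beta$, and $h'(X)=-h'(-X)>1$. For $t\in I$, there is therefore a point $x_s\in[-X,X]$ with $h'(x_s)=s$.

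Compute $a(t)$ on the line $x=x_s$, and substitute $y=v/\sqrt n$. As $m$ is fixed, $h$ is analytic and uniformly bounded on a neighborhood of $[-X,X]$ that does not depend on $n$. For bounded $v$, uniformly in $t\in I$,
$$\frac{G(x_s+iy)}{G(x_s)}e^{-insy}=e^{-h''(x_s)v^2/2}+o(1).$$
By (13), the left side has modulus at most $e^{-cv^2}$ for every $v$. Consequently, uniformly on $I$,
$$a(t)=(1+o(1))\frac{e^{n(h(x_s)-sx_s)}}{\sqrt{2\pi nh''(x_s)}}.$$
For $t\in J$, (7) and (10) give $h(x_s)-sx_s\ge-3C$. Thus, for large $n$,
$$a>0\ \text{ on }I,\qquad a\ge e^{-4Cn}\ \text{ on }J. \tag{14}$$

*Step 6: the tails.* Suppose that some $g\in W_n$ is positive on $I$. Scale it so that $\max_Jg=1$, and let $t_0=\min J$. Then
$$\sum_{j\ge0}g(t_0+j)z^j=\frac{S(z)}{F_n(z)},$$
where $S$ is the part of degree less than $D_n$ of $F_n(z)\sum_{j<D_n}g(t_0+j)z^j$.

The interval $J$ contains at least $D_n$ integers. By (5), the coefficients of $F_n$ have modulus at most $e^{Cn}$. So $|S|\le n^4e^{Cn}$ on the unit disc. By Lemma B.2, $|F_n|\ge e^{-A(1)n}$ on $|z|=e^{-1/n}$. Cauchy's estimate on this circle, with $j\le|t|+n^2/4$, gives
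$$|g(t)|\le e^{n(2C+|s|)}$$
for $t\ge t_0$ and large $n$. Applying the same argument to $g(-t)$ gives this bound for all $t$.

For $t\notin I$, put $v=|s|-\tau-\epsilon\ge\epsilon$. Taking $x=\operatorname{sgn}(s)\,v/(2\beta)$ in (11) gives
$$|a(t)|\le e^{n(2C-v^2/(4\beta))}$$
for large $n$. Since $|s|\le v+1$, (6) implies $|a(t)g(t)|\le e^{-5Cn-|t|/n}$. Together with (14),
$$\sum_ta(t)g(t)\ge e^{-4Cn}-(2n+1)e^{-5Cn}>0.$$
This contradicts (12).

So no element of $W_n$ is positive on $I$. The proof of Proposition 1 now gives $R(n)\le|I|\le(2\tau+4\epsilon)n^2+1$. ∎

*Proof of Theorem 1.* In Lemma B.6, let $m$ run along a sequence attaining $\liminf R(m)/m^2$, and then let $\epsilon\to0$. This shows that the limit exists. Lemmas B.4 and B.1 give the two strict inequalities. ∎

## C Proof of Theorem 2

Put $D=N-2$. For a probability vector $(a_0,\dots,a_D)$, write $a(z)=\sum a_tz^t$, and define
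$$\varepsilon^*=\min_a\ \max_{F_m(\lambda)=0}|a(\lambda)|.$$

**Lemma C.1.** *We have $m^{-2}\varepsilon^*\le\gamma(m,N)\le2\varepsilon^*$.*

*Proof.* By the spectral theorem and Cauchy–Schwarz, a normalized score has the form $f(t)=\sum c_\lambda\lambda^t$ with $\sum|c_\lambda|\le1$. Each $\lambda$ is either $1$ or a root of $F_m$. For an optimal $a$, the margin of $f$ is at most
$$\sum_ta_t\big(f(t)-f(t+1)\big)=\sum_\lambda c_\lambda(1-\lambda)a(\lambda)\le2\varepsilon^*.$$

Conversely, consider the sequences $\operatorname{Re}(c\lambda^t)$ with $|c|\le1$ and $F_m(\lambda)=0$. By the minimax theorem, some convex combination of them is at least $\varepsilon^*$ on $\{0,\dots,D\}$.

Each such sequence equals $f(t)-f(t+1)$ for a sinusoid $f$ of period at most $m$ and amplitude at most $1/|1-\lambda|\le m/4$. After adding the constant $m/4$, the construction of Appendix A realizes $f$ in one head with $\|\mathbf u\|_2=1$ and $\|\mathbf v\|_2\le m^2$. Take the corresponding convex combination of heads and divide by $m^2$. ∎

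**Lemma C.2.** *For $m\ge3$, we have $\varepsilon^*\le2e^{-\pi D/m}$.*

*Proof.* Let $T_D$ be the Chebyshev polynomial and put $\alpha=1/\cos(\pi/m)$. The formula
$$a(e^{i\theta})=e^{iD\theta/2}\,\frac{T_D(\alpha\cos(\theta/2))}{T_D(\alpha)}$$
defines a polynomial of degree $D$ with $a(1)=1$. Its coefficients are nonnegative, because
$$T_D(\alpha\cos\psi)=\sum_k\frac{(\alpha-1)^k}{k!}\cos^k\psi\;T_D^{(k)}(\cos\psi)$$
and each $T_D^{(k)}$ is a nonnegative combination of Chebyshev polynomials.

At each root of $F_m$ we have $|\alpha\cos(\theta/2)|\le1$, so $|a|\le1/T_D(\alpha)$. Finally, $\alpha\ge\cosh(\pi/m)$ gives $T_D(\alpha)\ge\frac12e^{\pi D/m}$. ∎

**Lemma C.3.** *Put $\nu=D/(2m)$. If $\nu\to\infty$ and $\nu/m\to0$, then $\varepsilon^*\ge e^{-(2\pi+o(1))\nu}$.*

*Proof.* For an optimal $a$, let $\mathcal A(w)=\sum_ta_te^{(t-D/2)w/m}$. Then
$$\mathcal A(0)=1,\qquad|\mathcal A(w)|\le e^{\nu|x|},\qquad|\mathcal A^{(k)}(iy)|\le\nu^k.$$
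Also, $|\mathcal A(2\pi im/d)|\le\varepsilon^*$ for $2\le d\le m$. We first extend this last bound to intervals.

Fix $Y>2\pi$, and let $k=o(m)$. For $y\in[2\pi,Y]$, put $d_0=\lfloor2\pi m/y\rfloor$ and take the nodes
$$y_j=\frac{2\pi m}{d_0-j},\qquad0\le j<k.$$
There is a constant $B=B(Y)$ such that, for large $m$, consecutive nodes are between $1/m$ and $B/m$ apart, and $0\le y_0-y\le B/m$.

The $j$-th Lagrange basis polynomial has modulus at most $B^{k-1}\binom k{j+1}$ at $y$. The interpolation remainder has modulus at most
$$\frac{\nu^k}{k!}\prod_j|y-y_j|\le(B\nu/m)^k.$$
Choose $k=\lceil10\nu/\log(m/(B\nu))\rceil$, which is $o(\nu)$. Using complex conjugation for negative $y$, we obtain
$$|\mathcal A(iy)|\le\varepsilon':=(2B)^k\varepsilon^*+e^{-10\nu}\qquad(2\pi\le|y|\le Y).$$

On the slit plane $\Omega$ of Appendix B, the function
$$\log|\mathcal A(w)|-\nu\operatorname{Re}\sqrt{w^2+4\pi^2}$$
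is subharmonic, where the square root is the principal one. It is nonpositive because $\operatorname{Re}\sqrt{w^2+4\pi^2}\ge|x|$. Its boundary values are at most $\log\varepsilon'$ on $\{iy:2\pi\le|y|\le Y\}$.

Let $\varpi_Y$ be the harmonic measure of that set, seen from $0$ in $\Omega$. Evaluating the subharmonic function at $0$ gives
$$-2\pi\nu\le\varpi_Y\log\varepsilon'.$$
We have $\varpi_Y\to1$ as $Y\to\infty$. Once $2\pi/\varpi_Y<9$, the term $e^{-10\nu}$ in $\varepsilon'$ is negligible. Since $(2B)^k=e^{o(\nu)}$, it follows that
$$\varepsilon^*\ge e^{-(2\pi/\varpi_Y+o(1))\nu}.$$
Letting $Y\to\infty$ proves the lemma. ∎

*Proof of Theorem 2.* Lemmas C.1 and C.2 give the upper bound. Lemmas C.1 and C.3 give the matching lower bound, since $2\pi\nu=\pi(N-2)/m$ and $\log m=o(N/m)$. ∎
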